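\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\qed}{\hfill\rule{7pt}{7pt}\medskip}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\sgn}{\operatorname{sgn}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}

\begin{document}

\title{How Much Can Colluding Edges Gain\\ in Bipartite Flow Problems?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chandramouli and Sethuraman~\cite{cs} gave a consistent and group strategyproof rule for dividing a maximum flow among agents who control the edges of a bipartite network. We ask how far group strategyproofness can be strengthened when a coalition may share its proceeds. The \emph{pooling ratio} of a rule is the largest factor by which a coalition can raise its total flow by misreporting capacities, with no member assigned more than it can carry. Every maximum-flow rule has an unbounded ratio. On networks of maximum degree $\Delta$, we show that the largest fraction of the maximum flow that can be guaranteed with pooling ratio $\rho$ is $\Delta^{-\Theta(1/(\rho^2\log 2\rho))}$, up to a constant factor. For any fixed fraction $\alpha\in(0,1)$, the best ratio is $\Theta(\sqrt{\log\Delta/\log\log\Delta})$. The lower bound applies to all rules, and it is matched by symmetric, continuous, group strategyproof rules. Among \emph{consistent} extensions of the uniform rule, in contrast, the best ratio lies between $\Delta-1$ and $\Delta$.
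\end{abstract}

\section{Introduction}

We study collusion among the carriers in a capacitated bipartite network. A commodity moves from suppliers to demanders, whose supplies and demands are public. Each edge belongs to an agent who alone knows its capacity and who would like to carry as much as that capacity allows. A planner collects the reported capacities and picks a flow. The planner makes no payments, but cannot stop the agents from paying one another. If carriers earn a fixed fee per unit, or if several edges have the same hidden owner, a coalition cares only about its \emph{total} flow.

When the network is a star, this is the rationing case of Sprumont's division problem~\cite{spr}, and the uniform rule handles it well. Whatever one agent gives up is shared among the others, so no coalition can raise its total. Immunity to side transfers was formalized by Schummer~\cite{sch}, and Mass\'o and Neme~\cite{mn} characterized the bribe-proof rules for the division problem. A general network is different, because an edge that withdraws frees capacity at both of its ends, and the effect can travel along alternating paths.

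Bochet et al.~\cite{bims} extended the uniform rule to bipartite networks with agents on the nodes, and Moulin and Sethuraman~\cite{ms} studied consistent extensions. Our model is the second model of Chandramouli and Sethuraman~\cite{cs}. Their edge-fair rule selects a maximum flow, extends the uniform rule consistently, and is group strategyproof. Group strategyproofness, however, says nothing about a deviation in which one member loses a little and the others gain a lot. We measure such deviations by the \emph{pooling ratio}, a version for coalitions of the incentive ratio of Chen et al.~\cite{cdz}. Huang, Tao, Yang and Zhou~\cite{htyz} study group incentive ratios in fair division, comparing utilities member by member. Huang, Mei, Yang and Cao~\cite{hmyc} also consider edges with private capacities, but their mechanisms distribute the value of the flow as payoffs, separately from the routing.

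Our main contribution is the trade-off between the pooling ratio and the \emph{throughput}, the fraction of the maximum flow that a rule guarantees. On networks of maximum degree $\Delta$, a rule with pooling ratio $\rho$ has throughput at most $48\,\Delta^{-c/(\rho^2\ln 2\rho)}$, where $c>0$ is an absolute constant. Thus every constant bound on the gain from collusion costs a polynomial factor in flow. We also give group strategyproof rules that match this bound, apart from the values of the two constants. We then show that a consistent extension of the uniform rule does far worse, which is a new instance of the ``price of consistency'' discussed in~\cite{cs}. The table lists the best pooling ratio in each class.

\begin{center}
\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c}
Class of rules & degree at most $\Delta$ & at most $m$ edges\\ \hline
Maximum-flow rules & $\infty$ & $\Omega(m)$\\
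Consistent extensions of the uniform rule & in $[\Delta-1,\Delta]$ & $\Theta(\log m/\log\log m)$\\
Throughput at least $\alpha$, for fixed $\alpha\in(0,1)$ & $\Theta(\sqrt{\log\Delta/\log\log\Delta})$ & $(\log m)^{1/2+o(1)}$
\end{tabular}
\end{center}

\noindent
We have not optimized the constants, and our value of $c$ is very small. The two bounds behind the last entry differ by a factor of order $\sqrt{\log\log m}$.

The closest technical work concerns the sensitivity of matching algorithms to the deletion of an edge; see Yoshida and Zhang~\cite{yz}. Sensitivity is an absolute measure of change, whereas the pooling ratio compares the gain of a coalition with the flow it had before, which may be tiny. Our upper bound uses entropy regularization, as do Chen, Sidford and Tu~\cite{cst} and~\cite{yz}. Its analysis adapts a truncation argument from the theory of elliptic equations~\cite{bg}. Our lower bound uses a graph on lattice points with subgraphs cut out by inner products, a device familiar from constructions of Ruzsa--Szemer\'edi graphs~\cite{fln}. The resulting bound resembles the locality bounds of Kuhn et al.~\cite{kmw}, but the rules considered here see the whole network.

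Section~\ref{s:model} sets out the model and the axioms and introduces the damped rule. Section~\ref{s:all} analyzes this rule and proves the matching lower bound. Section~\ref{s:cons} treats consistent extensions of the uniform rule.

\section{Flows, Coalitions and the Damped Rule}
\label{s:model}

\subsection{Model}

Let $G=(S\cup D,E)$ be a simple bipartite graph. Each node $v$ has a supply or demand $b_v\ge0$. For an edge $e=(i,j)$, with $i\in S$ and $j\in D$, we write $b_e=\min\{b_i,b_j\}$. The agent on $e$ has single-peaked preferences over the flow on $e$, and its peak $u_e\ge0$ serves as the capacity of $e$. We call $(G,b,u)$ a \emph{problem}.

For $z\in\mathbb{R}^E$ and $A\subseteq E$, let $z(A)=\sum_{e\in A}z_e$. The \emph{load} of node $v$ is $\ell_v(z)=\sum_{e\ni v}z_e$. A flow $z$ is \emph{feasible} if $0\le z\le u$ and $\ell_v(z)\le b_v$ for every $v$. Let $\nu(u)$ be the largest value of $z(E)$ over feasible flows.

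A \emph{rule} $\varphi$ selects a feasible flow in each problem of its domain. Since only $u$ is private, we write this flow as $\varphi(u)$. A \emph{rule for degree $\Delta$} is defined on all problems of maximum degree at most $\Delta$, where $\Delta\ge2$ is an integer.

\subsection{Axioms}

\paragraph{Throughput.} A rule has throughput at least $\alpha$ if $\varphi(u)(E)\ge\alpha\,\nu(u)$ in every problem.

\paragraph{Pooling ratio.} A \emph{misreport} by a coalition $A\subseteq E$ is a vector $u'$ that agrees with $u$ outside $A$. It is \emph{admissible} if $\varphi(u')\le u$, so that the resulting flow can be carried. Every misreport $u'\le u$ is admissible. The pooling ratio of $\varphi$ is the least $\rho\ge1$ such that
\[
\varphi(u')(A)\le\rho\,\varphi(u)(A)
\]
for all problems, coalitions and admissible misreports. It is infinite if there is no such $\rho$.

\paragraph{Group strategyproofness.} No misreport, admissible or not, makes all members of the coalition weakly better off and one of them strictly better off.

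\paragraph{Symmetry and continuity.} Relabeling the suppliers or the demanders relabels the flow accordingly, and the flow is continuous in $(b,u)$.

\paragraph{Consistency.} Suppose that we delete an edge, subtract its flow from $b$ at both of its ends, and discard isolated nodes. Then the rule assigns the same flow as before to each remaining edge.

\paragraph{Extension of the uniform rule.} In a star with center $v$, the \emph{claim} of the edge $e$ to a leaf $v'$ is $\min\{u_e,b_{v'}\}$. The uniform rule gives each edge the smaller of its claim and $\lambda$. Here $\lambda=\infty$ if the claims sum to at most $b_v$, and otherwise $\lambda$ makes the total equal to $b_v$. An extension is a rule that agrees with the uniform rule on stars. It need not select a maximum flow in other networks.

\medskip
A path shows why we cannot insist on maximum flows.

\begin{prop}
A rule that always selects a maximum flow, such as the edge-fair rule, has pooling ratio at least $n/2$ on the path with $2n+1$ edges.
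\end{prop}

\pf Let all supplies, demands and capacities be $1$. The unique maximum flow uses the odd edges. If the two end edges report $0$, the unique maximum flow uses the $n$ even edges. The coalition of the end edges and the even edges raises its total from $2$ to $n$. \qed

We will obtain group strategyproofness from the following lemma, a form of the invariance arguments in~\cite{cs}.

\begin{lemma}
\label{l:gsp}
Fix $(G,b)$, a convex set $\mathcal C\subseteq\mathbb{R}_+^E$, and an asymmetric relation $\succ$ on $\mathcal C$ such that $z'\succ z$ implies $(1-t)z+tz'\succ z$ for $0<t\le1$. Suppose that for every $u$, the flow $\varphi(u)$ lies in $\{z\in\mathcal C:z\le u\}$ and is ranked above every other point of this set. Then $\varphi$ is group strategyproof. Moreover, $\varphi(u')=\varphi(\min\{u,u'\})$ whenever $\varphi(u')\le u$.
\end{lemma}

\pf Let $z=\varphi(u)$ and $z'=\varphi(u')$, and suppose that no member of the coalition is worse off. Then each member has $z'_e\ge z_e$, with equality if $z_e=u_e$. Hence $z\le u'$, and $(1-t)z+tz'\le u$ for small $t>0$. If $z'\ne z$, the first inequality gives $z'\succ z$, and the second then contradicts the choice of $z$. The last statement holds because the best point of a set is the best point of every subset containing it. \qed

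\subsection{The Damped Rule}

The damped rule keeps some slack at the nodes, so that they can absorb the effect of a misreport. It is a rule for degree $\Delta$ with two parameters $h,K>0$. Put
\[
\Lambda=h\ln\Delta,\qquad \beta=\Delta^{-(h+1)/K}.
\]
Nodes with $b_v=0$ are ignored, and their edges carry nothing. Every other node has a price that depends on its load $t$:
\[
P_v(t)=K\ln\max\{1,\ t/(\beta b_v)\}.
\]
The rule selects the minimizer, over the box $0\le z\le u$, of the strictly convex function
\[
F(z)=\sum_e z_e\Big(\ln\frac{z_e}{b_e}-1-\Lambda\Big)+\sum_v\int_0^{\ell_v(z)}P_v(t)\,dt .
\]
Write $p_v=P_v(\ell_v(z))$, and $\pi_e=p_i+p_j$ for $e=(i,j)$. Since $\partial F/\partial z_e=\ln(z_e/b_e)-\Lambda+\pi_e$, the minimizer is characterized by
\begin{equation}
\label{e:kkt}
z_e=\min\{u_e,\ b_e\exp(\Lambda-\pi_e)\}\qquad\text{for all }e.
\end{equation}

\begin{theorem}
\label{t:rule}
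The damped rule selects a feasible flow. It is symmetric, continuous and group strategyproof.
\end{theorem}

\pf If $\ell_v(z)>b_v$, then $p_v>K\ln(1/\beta)=\Lambda+\ln\Delta$. By~(\ref{e:kkt}), each edge at $v$ then carries less than $b_v/\Delta$, a contradiction. So the flow is feasible.

Symmetry is clear. For continuity, take a convergent sequence of problems. The selected flows are bounded. Each of their limit points is feasible in the limit problem and satisfies~(\ref{e:kkt}) on the edges with $b_e>0$, so it is the flow selected there. Group strategyproofness follows from Lemma~\ref{l:gsp}, with $z'\succ z$ meaning $F(z')<F(z)$. \qed

\section{Arbitrary Rules}
\label{s:all}

\subsection{Efficiency}

\begin{prop}
\label{p:thr}
The damped rule has throughput at least $\displaystyle\frac{\beta h}{h+2+(h+1)/K}$.
\end{prop}

\pf Let $z$ be the selected flow, with loads $\ell_v$, and let $z^*$ be a maximum flow. If $\pi_e<\Lambda$, then $z_e=u_e$, by~(\ref{e:kkt}) and because $z_e\le b_e$. Therefore
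\[
\Lambda\nu(u)\le\sum_e z^*_e\pi_e+\sum_e z^*_e(\Lambda-\pi_e)^+
\le\sum_v b_vp_v+\sum_e z_e(\Lambda-\pi_e)^+ .
\]
A node with $p_v>0$ has $\beta b_v<\ell_v$, and $\sum_v\ell_vp_v=\sum_ez_e\pi_e$. Since $\beta\le1$, we get
\[
\beta\Lambda\nu(u)\le\sum_ez_e\max\{\Lambda,\pi_e\}=\Lambda z(E)+\sum_ez_e(\pi_e-\Lambda)^+ .
\]
Suppose that $z_e>0$ and $\pi_e>\Lambda$. Some end $v$ of $e$ has $p_v>0$, so~(\ref{e:kkt}) gives $z_e\le(\ell_v/\beta)\exp(\Lambda-\pi_e)$. Equivalently,
\[
\pi_e-\Lambda\le\ln(1/\beta)+\ln(\ell_v/z_e).
\]
A distribution on at most $\Delta$ points has entropy at most $\ln\Delta$, so $\sum_{e\ni v}z_e\ln(\ell_v/z_e)\le\ell_v\ln\Delta$. Summing over the nodes gives
\[
\beta\Lambda\nu(u)\le\big(\Lambda+\ln(1/\beta)+2\ln\Delta\big)\,z(E).
\]
Dividing by $\ln\Delta$ completes the proof. \qed

\subsection{Strategic Issues}

The flow on an edge can grow by a large factor only if the prices at its ends move. We treat small and large price movements separately, and balancing the two cases produces a square root.

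\begin{theorem}
\label{t:upper}
For every $R\ge2$, the pooling ratio of the damped rule is at most $R+2+6\sqrt{K/\ln R}$.
\end{theorem}

\pf Let $u'$ be an admissible misreport by $A$. By Lemma~\ref{l:gsp}, we may assume that $u'\le u$. Primes denote quantities after the misreport. Let $g=z'-z$ and $\delta=z(A)$. Put $q_i=p_i-p'_i$ for suppliers and $q_j=p'_j-p_j$ for demanders. For an edge $e=(i,j)$ we then have $q_i-q_j=\pi_e-\pi'_e$, and~(\ref{e:kkt}) gives two facts.
\begin{itemize}
\item[(a)] If $g_e>0$, then $z_e<u_e$, and so $q_i-q_j\ge\ln(z'_e/z_e)>0$.
\item[(b)] If $g_e<0$ and $e\notin A$, then $z'_e<u'_e$, and so $q_i-q_j<0$.
\end{itemize}
Fix $\lambda>0$ and let $f(t)=\max\{-\lambda,\min\{t,\lambda\}\}$. Prices are nondecreasing in loads, so
\begin{align*}
\sum_{e=(i,j)}g_e\big(f(q_i)-f(q_j)\big)
&=\sum_{i\in S}f(q_i)(\ell'_i-\ell_i)-\sum_{j\in D}f(q_j)(\ell'_j-\ell_j)\\
&=-\sum_v|f(q_v)|\,|\ell'_v-\ell_v| .
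\end{align*}
By (a) and (b), a term on the left can be negative only if $e\in A$ and $g_e<0$. Such a term is at least $-2\lambda z_e$. Hence
\begin{equation}
\label{e:energy}
\sum_{e=(i,j):\,g_e>0}g_e\big(f(q_i)-f(q_j)\big)+\sum_v|f(q_v)|\,|\ell'_v-\ell_v|\le2\lambda\delta,
\end{equation}
and all terms in~(\ref{e:energy}) are nonnegative. We now cover $A$ by three sets of edges.

First, the edges of $A$ with $z'_e\le Rz_e$ carry at most $R\delta$ in $z'$.

Second, consider the edges with $z'_e>Rz_e$ and $|q_i|,|q_j|\le\lambda$. They have $g_e\ge z'_e/2$ and, by (a), $f(q_i)-f(q_j)\ge\ln R$. By~(\ref{e:energy}), they carry at most $4\lambda\delta/\ln R$.

Third, consider the edges at nodes with $|q_v|>\lambda$. By the form of $P_v$, the larger of $\ell_v$ and $\ell'_v$ is at least $\exp(\lambda/K)\ge1+\lambda/K$ times the smaller. So $\ell'_v\le(1+K/\lambda)|\ell'_v-\ell_v|$. By~(\ref{e:energy}), these edges carry at most $2\delta(1+K/\lambda)$.

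Altogether, $z'(A)\le(R+2+4\lambda/\ln R+2K/\lambda)\,\delta$. Take $\lambda=\sqrt{(K\ln R)/2}$, and note that $4\sqrt2<6$. \qed

\subsection{The Lower Bound}

We now show that no rule does substantially better. Fix $\rho\ge1$ and an integer $T\ge1$, and put
\[
k=\lceil32\ln(32\rho)\rceil,\qquad M=\lceil200\rho\sqrt k\,\rceil,\qquad n=2^{14}TM^2 .
\]
Since $k\le112\rho$, these choices give
\begin{equation}
\label{e:par}
Tk\le\frac{n}{32\sqrt k}\le\frac n{32}.
\end{equation}

\begin{theorem}
\label{t:lower}
There is a network $(G,b)$, with maximum degree at most $\exp(8n)$ and at most $(3M)^n\exp(14n)$ edges, on which every rule with pooling ratio at most $\rho$ has throughput at most $12\cdot4^{-T}$. This holds even if all capacities are $0$ or $1$ and coalitions can only lower them.
\end{theorem}

The nodes of the network sit at points of $\mathbb Z^n$. In a random problem, all edges of positive capacity point roughly in a direction $a\in\{\pm1\}^n$. Whatever flow the rule selects, almost all of it then has a positive inner product with $a$ on a random block of $k$ coordinates. By closing the edges at a small fraction of the nodes, a coalition can make the problem independent of the sign of $a$ on that block. On average, half of the new flow must then use edges that were almost empty before. If these edges join the coalition, the rule can limit its gain only by cutting the total flow. We repeat this $T$ times.

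We use Hoeffding's inequality~\cite{hoe} in the following form. Let $X$ be a sum of $N_0$ values in $[-1,1]$ that are either independent or sampled without replacement from a finite population. Then $\Pr(X-\Ex X\ge s)$ and $\Pr(X-\Ex X\le-s)$ are each at most $\exp(-s^2/(2N_0))$ for $s>0$. In both cases the variance of $X$ is at most $N_0$.

\paragraph{The network.}
For $y\in\mathbb Z^n$, let $\omega(y)=\exp(-\|y\|_1/M)$. Put
\[
Z=\sum_{y\in\mathbb Z^n}\omega(y)=\coth^n\!\Big(\frac1{2M}\Big)\le(3M)^n,\qquad N=\lceil\exp(7n)\rceil .
\]
The demanders are the points $y\in\mathbb Z^n$ with $\|y\|_1\le6Mn$, and $y$ has demand $\omega(y)/Z$. A \emph{position} is a point $y-w$, where $y$ is a demander and $w\in\{\pm1\}^n$. Each position holds $N$ suppliers, each with supply $1/(NZ)$. A supplier at $x$ is joined to $y$ when $y-x\in\{\pm1\}^n$, and we call $w(e)=y-x$ the \emph{direction} of this edge.

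All degrees are at most $N2^n\le\exp(8n)$. Each demander has $\omega(y)\ge\exp(-6n)$, so there are at most $Z\exp(6n)$ demanders. This gives the size bounds in the theorem. The total demand is at most $1$.

\paragraph{The capacities.}
Draw the following independently and uniformly:
\begin{itemize}
\item a vector $a\in\{\pm1\}^n$;
\item a sequence $B_1,\dots,B_T$ of disjoint $k$-element subsets of $\{1,\dots,n\}$;
\item a threshold $\theta\in[n/8,n/4]$;
\item a label $\tau_i\in[0,1]$ for each supplier $i$.
\end{itemize}
For $x\in\mathbb R^n$, define
\[
L_t(x)=\sum_{r\in B_t}a_rx_r,\qquad H_0(x)=\langle a,x\rangle,\qquad H_t(x)=H_{t-1}(x)+|L_t(x)|-L_t(x).
\]
Thus $H_t(x)$ is the maximum of $\langle a',x\rangle$ over the $2^t$ vectors $a'$ obtained by negating $a$ on some of the blocks $B_1,\dots,B_t$. For $x\in\mathbb Z^n$, let $\sgn x$ be its vector of signs, with $\sgn0=0$, and put
\[
c_t(x)=\exp\Big(-\frac1M\Big[\sum_r\max\{|x_r|,1\}+H_t(\sgn x)\Big]\Big).
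\]
Then $c_0(x)=\omega(x+a)\le1$, and $c_t(x)$ is nonincreasing in $t$. At time $t\in\{0,\dots,T\}$:
\begin{itemize}
\item a demander $y$ is \emph{active} if $H_t(-y)\le\theta$;
\item a supplier $i$ at $x$ is \emph{active} if $H_t(x)+n\le\theta$ and $\tau_i\le c_t(x)$.
\end{itemize}
We call the two conditions involving $\theta$ the \emph{threshold tests}. An edge is \emph{open} if both its ends are active. Let $u^t$ be $1$ on the edges open at time $t$ and $0$ elsewhere, so that $u^0\ge u^1\ge\dots\ge u^T$. Since $H_t\ge H_0$, every open edge satisfies
\begin{equation}
\label{e:dir}
\langle a,w(e)\rangle=\langle a,y\rangle-\langle a,x\rangle\ge-\theta+(n-\theta)\ge n/2 .
\end{equation}

\paragraph{Typical nodes.}
Let $Y\in\mathbb Z^n$ have distribution $\omega/Z$, independently of everything else. A set $\mathcal X$ of demanders has total demand $\Pr(Y\in\mathcal X)$. Similarly, given $a$, $\theta$ and the blocks, the suppliers with positions $x\in\mathcal X$ and labels $\tau_i\le c_0(x)$ have expected total supply $\Pr(Y-a\in\mathcal X)$. Every supplier that is ever active has such a label. So the following probabilities bound the expected supply or demand of the corresponding sets of active nodes.

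Call $x$ \emph{balanced} if $|\langle a,\sgn x\rangle|\le n/\sqrt k$.

\begin{lemma}
\label{l:typ}
Let $(J_t)$ be either of the sequences $H_t(-Y)$ and $H_t(Y-a)+n$. For $1\le t\le T$:
\begin{itemize}
\item[(a)] $\Pr(J_T>n/8)\le2^{-10T}$;
\item[(b)] $\Pr(J_{t-1}\le\theta<J_t)\le32^{-T}/\rho$;
\item[(c)] $\Pr(Y-a\text{ is not balanced})\le32^{-T}/\rho$;
\item[(d)] $\Ex|L_t(\sgn(Y-a))|\le2\sqrt k$.
\end{itemize}
\end{lemma}

\pf The coordinates of $Y$ are independent and symmetric. Summing geometric series gives $\Pr(Y_1=0)=\tanh\frac1{2M}\le\frac1{2M}$ and, for $|s|\le\frac1{2M}$,
\[
\Ex\exp(sY_1)=\Big(1-\frac{\sinh^2(s/2)}{\sinh^2(1/(2M))}\Big)^{-1}\le\frac1{1-s^2M^2}\le\exp(2s^2M^2).
\]
Comparing the terms of order $s^2$ in the first inequality gives $\Ex Y_1^2\le2M^2$.

(a) For a fixed sign vector $a'$, Chernoff's bound with $s=1/(64M^2)$ gives
\[
\Pr(\langle a',Y\rangle>n/16)\le\exp\big(-n/(2048M^2)\big)=\exp(-8T).
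\]
Hence $\Pr(H_T(Y)>n/16)\le2^T\exp(-8T)\le2^{-10T}$, and the same holds for $-Y$. For the second sequence, subadditivity of $H_T$ and~(\ref{e:par}) give
\[
H_T(Y-a)+n\le H_T(Y)+2Tk\le H_T(Y)+n/16 .
\]

(b) The increment $J_t-J_{t-1}$ is nonnegative. It is at most $2|L_t(Y)|$ for the first sequence and $2|L_t(Y)-k|$ for the second. So its second moment is at most $4(2kM^2+k^2)\le16kM^2$. We integrate over $\theta$ and then use the Cauchy--Schwarz inequality with (a):
\[
\Pr(J_{t-1}\le\theta<J_t)\le\frac8n\,\Ex\big[(J_t-J_{t-1})\mathbf 1\{J_T>n/8\}\big]
\le\frac{32M\sqrt k}{n}\,32^{-T}\le\frac{32^{-T}}\rho .
\]

(c) and (d). Given $a$ and the blocks, the variables $a_r\sgn(Y_r-a_r)=\sgn(a_rY_r-1)$ are independent. Their common mean is $-\Pr(Y_1\in\{0,1\})$, which has absolute value at most $1/M\le1/(2\sqrt k)$. By Hoeffding's inequality, the probability in (c) is at most $2\exp(-n/(8k))$. This is less than $32^{-T}/\rho$, because $n/(8k)\ge2^{11}T\rho^2$. The expectation in (d) is at most $k/M+\sqrt k\le2\sqrt k$. \qed

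The next lemma shows that the maximum flow shrinks slowly along the sequence of problems.

\begin{lemma}
\label{l:opt}
$\Ex\,\nu(u^T)\ge2^{-T}/4$.
\end{lemma}

\pf Call $y\in\mathbb Z^n$ \emph{good} if the following hold, with $x=y-a$:
\begin{itemize}
\item $\|y\|_1\le6Mn$;
\item $x$ and $y$ pass their threshold tests at time $T$;
\item $c_T(x)\ge\exp(-T/2)\,c_0(x)$.
\end{itemize}
Since $\Ex\|Y\|_1\le\sqrt2Mn$, the point $Y$ fails the first condition with probability less than $1/4$. It fails the second with probability at most $2^{-9}$, by Lemma~\ref{l:typ}(a). By Lemma~\ref{l:typ}(d),
\[
\Ex\ln\frac{c_0(Y-a)}{c_T(Y-a)}\le\frac{4T\sqrt k}{M}\le\frac T{50},
\]
so it fails the third with probability at most $1/25$. Thus $Y$ is good with probability at least $1/2$.

Now fix $a$, $\theta$ and the blocks, and let $y$ be good. The number $X$ of suppliers at $x=y-a$ that are active at time $T$ is binomial, with mean
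\[
\mu=Nc_T(x)\ge\exp(7n-T/2-6n)\ge1 .
\]
These suppliers can send $\min\{X,\mu\}/(NZ)$ units to $y$, because $c_T(x)\le\omega(y)$. Moreover,
\[
\Ex\min\{X,\mu\}=\mu-\tfrac12\Ex|X-\mu|\ge\mu-\tfrac12\sqrt\mu\ge\mu/2 .
\]
So $y$ receives at least $\exp(-T/2)\,\omega(y)/(2Z)$ in expectation. Different demanders use different positions, so together these shipments form a feasible flow. Summing over the good $y$ and averaging gives $\Ex\,\nu(u^T)\ge\exp(-T/2)/4\ge2^{-T}/4$. \qed

The flow selected by the rule must shrink faster.

\begin{lemma}
\label{l:step}
Let $\varphi$ have pooling ratio at most $\rho$. Put $z^t=\varphi(u^t)$ and $V_t=\Ex\,z^t(E)$. Then $V_t\le V_{t-1}/8+6\cdot32^{-T}$ for $1\le t\le T$.
\end{lemma}

\pf Let $A$ consist of the edges that are open at time $t-1$ and either are closed at time $t$ or satisfy $L_t(w(e))\le0$. When the true capacities are $u^{t-1}$, the vector $u^t$ is an admissible misreport by $A$. Hence
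\begin{equation}
\label{e:pool}
z^t(A)\le\rho\,z^{t-1}(A).
\end{equation}

Consider the left side. Negating $a$ on $B_t$ preserves the joint distribution of all our random choices. It leaves $H_t$ unchanged, and therefore also $u^t$ and $z^t$, but it negates $L_t$. So the edges with $L_t(w(e))\le0$ and the edges with $L_t(w(e))\ge0$ carry the same expected flow in $z^t$. It follows that
\begin{equation}
\label{e:half}
\Ex\,z^t(A)\ge V_t/2 .
\end{equation}

For the right side, note that each edge of $A$ is of at least one of four types:
\begin{enumerate}
\item $L_t(w(e))\le0$;
\item its supplier $i$ has a balanced position $x$, and $\tau_i>c_t(x)$;
\item its supplier has an unbalanced position;
\item one of its ends passes its threshold test at time $t-1$ and fails it at time $t$.
\end{enumerate}
The load of a node is at most its supply or demand. By Lemma~\ref{l:typ}(b) and (c), the edges of types 3 and 4 therefore have expected flow at most $3\cdot32^{-T}/\rho$ in $z^{t-1}$.

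For types 1 and 2, condition on $a$, $\theta$, $B_1,\dots,B_{t-1}$ and the set of nodes active at time $t-1$. This determines $z^{t-1}$. The block $B_t$ is a uniform $k$-element subset of the set $U$ of unused coordinates, and $|U|\ge n-Tk$. The label of an active supplier at $x$ is uniform on $[0,c_{t-1}(x)]$ and independent of $B_t$. Fix an edge $e$ that is open at time $t-1$.

By~(\ref{e:par}) and~(\ref{e:dir}), the average of $a_rw_r(e)$ over $r\in U$ is at least $1/4$. By Hoeffding's inequality, $e$ is of type 1 with conditional probability at most $\exp(-k/32)\le1/(32\rho)$.

Suppose that the supplier of $e$ has a balanced position $x$. The average of $a_r\sgn x_r$ over $r\in U$ has absolute value at most
\[
\frac{n/\sqrt k+Tk}{n-Tk}\le\frac2{\sqrt k}.
\]
So the conditional mean of $L_t(\sgn x)$ is at most $2\sqrt k$ in absolute value, and its conditional variance is at most $k$. With expectations taken conditionally, the probability that $e$ is of type 2 is
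\[
\Ex\Big[1-\frac{c_t(x)}{c_{t-1}(x)}\Big]\le\frac2M\,\Ex|L_t(\sgn x)|\le\frac{6\sqrt k}M\le\frac1{32\rho}.
\]

We multiply these two probabilities by $z^{t-1}_e$, sum over the edges, and add the bound for types 3 and 4:
\[
\Ex\,z^{t-1}(A)\le\frac{V_{t-1}}{16\rho}+\frac{3\cdot32^{-T}}\rho .
\]
Together with~(\ref{e:pool}) and~(\ref{e:half}), this proves the lemma. \qed

\noindent{\bf Proof of Theorem~\ref{t:lower}.} Since $V_0\le1$, Lemma~\ref{l:step} gives $V_T\le8^{-T}+7\cdot32^{-T}\le3\cdot8^{-T}$. If the rule has throughput at least $\alpha$, then Lemma~\ref{l:opt} gives $V_T\ge\alpha\,2^{-T}/4$. Hence $\alpha\le12\cdot4^{-T}$. \qed

\noindent{\bf Remark.} The expected flow of a randomized rule is itself feasible. Theorem~\ref{t:lower} therefore also holds for randomized rules, with both guarantees measured in expectation.

\subsection{The Trade-off}

\begin{theorem}
\label{t:main}
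There are absolute constants $c,C>0$ such that the following hold for all $\Delta\ge2$ and $\rho\ge1$.
\begin{itemize}
\item[(a)] Every rule for degree $\Delta$ with pooling ratio at most $\rho$ has throughput at most $48\,\Delta^{-c/(\rho^2\ln2\rho)}$.
\item[(b)] Some symmetric, continuous, group strategyproof rule for degree $\Delta$ has pooling ratio at most $\rho$ and throughput at least $\frac15\Delta^{-C/(\rho^2\ln2\rho)}$.
\end{itemize}
\end{theorem}

\pf (a) Let $T=\lfloor\ln\Delta/(2^{17}M^2)\rfloor$. If $T\ge1$, the network of Theorem~\ref{t:lower} has degree at most $\Delta$, so the throughput is at most $12\cdot4^{-T}$. This bound is trivial if $T=0$. Finally, $12\cdot4^{-T}\le48\,\Delta^{-1/(2^{17}M^2)}$ and $M^2=O(\rho^2\ln2\rho)$.

(b) Take $C=864$. For $\rho\ge12$, use the damped rule with $h=1$ and $K=\rho^2\ln(\rho/4)/144\ge1$. Theorem~\ref{t:upper} with $R=\rho/4$ bounds its ratio by $\rho/4+2+\rho/2\le\rho$. By Proposition~\ref{p:thr}, its throughput is at least $\Delta^{-2/K}/5$. This suffices, because $\ln(\rho/4)\ge\frac13\ln2\rho$.

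For $\rho<12$ we have $C/(\rho^2\ln2\rho)>1$. Here the rule $z_e=\min\{u_e,b_e/\Delta\}$ has all the required properties, since its ratio is $1$ and its throughput is at least $1/\Delta$. \qed

\begin{coro}
\label{c:const}
Fix $\alpha\in(0,1)$. The best pooling ratio of a rule for degree $\Delta$ with throughput at least $\alpha$ is
\[
\Theta\Big(\sqrt{\log\Delta/\log\log\Delta}\Big),
\]
and the damped rule attains this order. On problems with at most $m$ edges, the best ratio is $\Omega(\sqrt{\log m}/\log\log m)$ and $O(\sqrt{\log m/\log\log m})$.
\end{coro}

\pf Theorem~\ref{t:main}(a) gives $\rho^2\ln2\rho\ge c\ln\Delta/\ln(48/\alpha)$, which implies the lower bound in $\Delta$.

For the upper bound, let $\varepsilon=1-\alpha$, $h=6/\varepsilon$ and $K=2(h+1)(\ln\Delta)/\varepsilon$. Then $\beta=\exp(-\varepsilon/2)$ and $(h+1)/K\le1$. By Proposition~\ref{p:thr}, the throughput is at least $(1-\varepsilon/2)^2\ge\alpha$. Theorem~\ref{t:upper} with $R=2+(\ln\Delta)^{1/4}$ bounds the ratio by $O(\varepsilon^{-1}\sqrt{\log\Delta/\log\log\Delta})$. Taking $\Delta=m$ gives the upper bound in $m$.

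For the lower bound in $m$, fix $T$ with $12\cdot4^{-T}<\alpha$. The network of Theorem~\ref{t:lower} must then have more than $m$ edges. So $\ln m=O(M^2\ln M)=O(\rho^2\ln^22\rho)$. \qed

\section{Consistent Extensions of the Uniform Rule}
\label{s:cons}

The damped rule is not a consistent extension of the uniform rule. We now show that no such extension comes close to its pooling ratio.

\begin{theorem}
\label{t:cons}
Every consistent extension of the uniform rule has pooling ratio at least $\Delta-1$ on trees of maximum degree $\Delta$, and $\Omega(\log m/\log\log m)$ on trees with at most $m$ edges.
\end{theorem}

\pf Let $r=\Delta-1$, and take the complete $r$-ary tree with levels $0,\dots,2n$, where the leaves are at level $0$. The levels alternate between suppliers and demanders. A node at level $j$ has $b_v=r^j$, so each level has total $W=r^{2n}$. All capacities are $W$.

Let $E_j$ be the set of edges between levels $j$ and $j+1$, with $E_{-1}=E_{2n}=\emptyset$. Call $E_j$ \emph{light} if each of its edges carries at most $r^j/\Delta$, and \emph{heavy} if each carries at least $r^{j+1}/\Delta$.

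We claim that if $E_{j-1}$ is light and the edges of $E_j$ report truthfully, then $E_j$ is heavy and $E_{j+1}$ is light. Take a node $v$ at level $j+1$, and delete the edges not incident to $v$ one at a time. By consistency, the flows at $v$ are those of the uniform rule in the resulting star. The edge to each child has a claim of at least
\[
r^j-r\cdot r^{j-1}/\Delta=r^{j+1}/\Delta=b_v/\Delta .
\]
The star has at most $\Delta$ edges, so the uniform rule gives each of these $r$ edges at least $b_v/\Delta$. At most $b_v/\Delta$ is left for the edge to the parent. This proves the claim.

Under truthful reports, the claim shows inductively that $E_1,E_3,\dots,E_{2n-1}$ are light. If the edges of $E_0$ report $0$, then $E_0$ is light, and the same $n$ sets are heavy. The total flow of the coalition $E_0\cup E_1\cup E_3\cup\dots\cup E_{2n-1}$ thus rises from at most $W+nW/\Delta$ to at least $nrW/\Delta$. The ratio is at least $nr/(n+\Delta)$, which tends to $\Delta-1$ as $n$ grows.

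For $n=\Delta$, the ratio is at least $(\Delta-1)/2$ and the tree has at most $\Delta^{2\Delta}$ edges. This gives the bound in $m$. \qed

\paragraph{The max-min rule.}
A small change to the edge-fair rule matches these bounds. That rule takes the lexicographically best \emph{maximum} flow, and we take the best \emph{feasible} flow instead. This is the classical max-min fair allocation~\cite{bega}.

Formally, let $\sigma_k(z)$ be the sum of the $k$ smallest entries of $z$. The \emph{max-min rule} maximizes $(\sigma_1,\dots,\sigma_{|E|})$ lexicographically over the feasible flows. The maximizer is unique. Indeed, each $\sigma_k$ is concave, so the midpoint of two distinct maximizers would be a third. It would have the same sorted entries but a smaller Euclidean norm, which is impossible.

A node $v$ is a \emph{bottleneck} of an incident edge $e$ if $\ell_v(z)=b_v$ and no edge at $v$ carries more than $e$. Under the max-min rule, every edge with $z_e<u_e$ has a bottleneck. Otherwise we could improve $z$ by raising $z_e$ slightly and lowering a larger flow at each saturated end of $e$.

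\begin{theorem}
\label{t:mm}
The max-min rule is a consistent, group strategyproof extension of the uniform rule, with throughput at least $1/2$. Its pooling ratio is at most $\Delta$ on networks of maximum degree $\Delta$, and $O(\log m/\log\log m)$ on networks with at most $m$ edges.
\end{theorem}

\pf An improvement in a reduced problem remains an improvement when the deleted edge is restored, so the rule is consistent. Lemma~\ref{l:gsp} applies because the $\sigma_k$ are concave. In a star, an edge that receives less than its claim has the center as a bottleneck, and this property determines the uniform allocation.

Let $z$ be the selected flow. An edge with no saturated end carries $u_e$. Hence $\nu(u)$ is at most the flow on these edges plus the loads of the saturated nodes, and this sum is at most $2z(E)$.

Now let $z'$ result from an admissible misreport by $A$. The bottleneck property gives $z_e\ge\min\{u_e,b_e/\Delta\}$, while $z'_e\le\min\{u_e,b_e\}$. So the ratio is at most $\Delta$.

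For the bound in $m$, let $g=z'-z$ and $\delta=z(A)$. We first show that for every $\lambda\ge0$,
\begin{equation}
\label{e:level}
\sum_{e:\ z_e\le\lambda<z'_e}g_e\le2\delta .
\end{equation}
Define
\[
I=\{e:g_e>0,\ z_e\le\lambda\},\quad I_0=\{e\in I:z'_e\le\lambda\},\quad Q=\{e\notin A:g_e<0,\ z_e\le\lambda\}.
\]
Each edge of $I$ has $z_e<u_e$, so it has a bottleneck in $z$. Let $X$ be the set of these bottlenecks. Each edge of $Q$ has $z'_e<u'_e$, so it has a bottleneck in $z'$. Let $X'$ be the set of those. The largest edge flow rises at each node of $X$ and falls at each node of $X'$, so $X$ and $X'$ are disjoint.

At a node of $X$, the load does not rise, and every edge whose flow falls is in $Q\cup A$. An edge of $Q$ has at most one end in $X$. Summing over $X$ gives $g(I)\le-g(Q)+2\delta$. At a node of $X'$, the load does not fall, and every edge whose flow rises is in $I_0$. An edge of $I_0$ has at most one end in $X'$. Summing over $X'$ gives $-g(Q)\le g(I_0)$. These two inequalities prove~(\ref{e:level}).

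Taking $\lambda=z_e$ in~(\ref{e:level}) shows that $g_e\le2\delta$ for every $e$. In particular, we may assume that $\delta>0$. Fix $R\ge2$. The edges of $A$ with $z'_e\le Rz_e$ or $z'_e\le\delta/m$ carry at most $(R+1)\delta$ in $z'$. Every other edge of $A$ has $\delta/m<z'_e\le2g_e\le4\delta$, and its interval $[z_e,z'_e)$ contains a number $R^j\delta/m<4\delta$ with $j\ge0$ an integer. There are at most $1+\ln(4m)/\ln R$ such numbers. Applying~(\ref{e:level}) to each of them gives
\[
z'(A)\le\Big(R+5+\frac{4\ln(4m)}{\ln R}\Big)\delta .
\]
Take $R=2+\sqrt{\ln m}$. \qed

\noindent{\bf Remark.} Consistency is essential in Theorem~\ref{t:cons}. On a star the uniform rule has pooling ratio $1$: by Lemma~\ref{l:gsp} it suffices to consider lowered claims, and these neither hurt the outsiders nor raise the total flow. Using the uniform rule on stars and the damped rule on all other graphs therefore gives an extension with the guarantees of Corollary~\ref{c:const}. We do not know whether a consistent rule that departs from the uniform rule on stars can achieve those guarantees.

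\end{document}
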